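# The Integrality Gap of Generalized Steiner Network Problems with $t$ Terminals Is $2-\Theta(1/t)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of covering a proper cut requirement function by a minimum-cost set of edges, when no edge may be used twice. If the function has $t$ terminals, we find in polynomial time a solution costing at most $2-\frac1{40000\,t}$ times the optimum of the cut relaxation. The bound does not depend on the requirements, the costs, or the size of the graph. Since a cycle has integrality gap $2-2/t$, the worst-case gap is $2-\Theta(1/t)$. We do not determine the best constant.

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with rational costs $c_e\ge0$. A function $f:2^V\to\mathbb N$ with $f(\emptyset)=0$ is *proper* if $f(S)=f(V-S)$ for all $S$, and $f(X\cup Y)\le\max\{f(X),f(Y)\}$ for all disjoint $X,Y$. Writing $\delta(S)$ for the set of edges that leave $S$, we consider the program

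$$(IP)\qquad \min\ \{\,c\cdot x\ :\ x(\delta(S))\ge f(S)\ \text{ for all } S\subseteq V,\quad x\in\{0,1\}^E\,\}.$$

The choice $f(S)=\max_{i\in S,j\notin S}r_{ij}$ gives the generalized Steiner network problem. Let $P$ be the polytope obtained by allowing $x\in[0,1]^E$, and let $Z=\min_{x\in P}c\cdot x$. The *terminals* are the vertices $v$ with $f(\{v\})>0$. We denote their number by $t$ and the largest requirement by $k$.

Williamson, Goemans, Mihail and Vazirani [13] gave the first approximation algorithm for $(IP)$. Their guarantee is usually quoted as $2k$, but their Theorem 6.1 gives $(2-2/t)k$. Jain [11] later removed the factor $k$, and in doing so lost the term $2/t$. We ask whether both improvements can be had together. Does a saving of order $1/t$ survive when the requirements are arbitrarily large? Our main result is that it does.

**Theorem 1.1** *Let $f$ be a proper function with $t\ge2$ terminals, given by an oracle, and suppose that $(IP)$ is feasible. A solution of cost at most $\left(2-\frac1{40000\,t}\right)Z$ can be found in deterministic polynomial time.*

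The running time is polynomial also when $t$ is part of the input. Augmentation problems are included, since existing edges can be given cost zero. The order of the saving is best possible. On a unit-cost cycle of $t$ terminals with all requirements one, $Z\le t/2$, while every integral solution costs at least $t-1$.

The difficulty comes from using each edge only once. With unlimited copies, the relaxation of the generalized Steiner network problem can be restricted to the metric on the terminals [6]. With the bounds $x_e\le1$, an extreme point can have arbitrarily many fractional edges even when $t=3$.

Our method has two parts. The first is that iterated rounding tolerates a small defect: the fractional solution may rely on half of one edge that does not exist. The second is that the fractional edges of an extreme point form $O(t)$ paths and cycles, apart from cycles of value $1/2$. We use this structure to save an $\Omega(1/t)$ fraction of the cost while creating at most one such defect.

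The previous results closest to ours are as follows. For $k=1$, the bound $2-2/t$ is due to Agrawal, Klein and Ravi [1] and to Goemans and Williamson [8]. For $t=2$ the problem is a minimum-cost flow problem. For $t=3$ it is a generalized terminal backup problem. For that problem Fukunaga [4] proved half-integrality and obtained the factor $4/3$ by rounding cycles of half-edges; Section 4 can be read as extending his description of extreme points.

Factors below 2 are known for other special cases. These include Steiner forest, measured against the integral optimum [2], and 2-edge-connected spanning subgraphs with bounded cost ratio [10]. The generalized Steiner network problem is also fixed-parameter tractable in the number of edges of the solution [3]. To our knowledge, for no fixed $t\ge4$ was the integrality gap of $(IP)$ known to be bounded away from 2.

Section 2 outlines the algorithm and states the rounding lemma. Section 3 develops the uncrossing that we need. Sections 4 and 5 analyze extreme points and find the savings. Section 6 proves the rounding lemma, Section 7 proves Theorem 1.1, and Section 8 lists open questions.

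## 2 Rounding with a Missing Edge

A *weighting* $w$ gives non-negative weights to the edges of $G$, and possibly to additional *virtual* edges on $V$. The *slack* of a set is $s_w(S)=w(\delta(S))-f(S)$. We say that $w$ *covers* $f$ if no slack is negative. A set $S$ is *tight* if $s_w(S)=0$ and $f(S)>0$. The *trace* of $S$ is the set of terminals in it, and $\chi_S$ is the incidence vector of $\delta(S)$.

We use three facts about proper functions.

**(F1)** The value $f(S)$ depends only on the trace of $S$. Indeed, adding a non-terminal to a set cannot increase $f$, and by symmetry neither can removing one.

**(F2)** For all $X,Y$, the sum $f(X)+f(Y)$ is at most $f(X\cap Y)+f(X\cup Y)$ or at most $f(X-Y)+f(Y-X)$ [7].

**(F3)** Given a weighting, a set of negative slack can be found in polynomial time if one exists [5].

Contracting a set of vertices keeps $f$ proper. By (F3) and the ellipsoid method [9], we can find an optimal extreme point of each polytope used below. We can also find active constraints that determine it: repeatedly move slightly in both directions orthogonal to the constraints found so far, and separate.

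Call $w\in[0,1]^E$ *almost feasible* if it covers $f$ after one specified virtual edge of weight $1/2$ is added. Every point of $P$ is almost feasible. Put

$$\Phi(w)=\sum_{e\in E}c_e\min\{1,2w_e\}.$$

**Lemma 2.1 [Main Lemma]** *Given an almost feasible $w$, a solution to $(IP)$ of cost at most $\Phi(w)$ can be found in polynomial time.*

The solution does not use the virtual edge. For $w\in P$, the lemma is a standard consequence of Jain's theorem, used for example in [10].

Fix

$$\theta=\frac{10^{-5}}t,\qquad \alpha=\frac{2}{1+2\theta},\qquad\text{so that}\quad 2-4\theta\le\alpha\le2-3\theta .$$

The algorithm appears in Figure 1. It buys edges, by setting their costs to zero, as long as it can pay at most $\alpha$ per unit decrease of $Z$. It then constructs an almost feasible $w$ with $\Phi(w)\le\alpha Z$ and rounds it.

> 1. Compute $Z$ and the optimal extreme points $\bar x$ and $x$ defined in Section 7.
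> 2. If $Z=0$, output the edges of cost zero and stop.
> 3. If some edge has $c_e>0$ and $x_e\ge\frac12+\theta$, buy it and go to 1.
> 4. If $x$ has a half-cycle $C$ with $c(C)>0$, buy the set $C-D$ of Lemma 4.4 and go to 1.
> 5. If the edges with $x_e\le\frac12-\theta$ contribute at least $Z/2$ to $c\cdot x$, obtain $w$ from $\bar x$ by Lemma 4.2.
> 6. Otherwise, obtain $w$ from $x$ by Theorem 5.1.
> 7. Round $w$ by Lemma 2.1 and output the result.
>
> **Figure 1:** The algorithm for $(IP)$.

## 3 Uncrossing Against a Laminar Family

In every laminar family $\mathcal L$ that we consider, all members have positive requirement and avoid a common *root* vertex. The members of $\mathcal L$ and the set $V$ are the *nodes* of a tree ordered by inclusion.

The *bag* of a node $N$ consists of the vertices of $N$ that lie in no child of $N$. The *branches* at $N$ are its children and, if $N\ne V$, the set $V-N$. A set is *local at* $N$ if it splits no branch at $N$. A member is *minor* if it has exactly one child and no terminal in its bag. All other nodes, including $V$, are *major*.

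The members with a given trace form a *chain* $L_1\subset\dots\subset L_m$. Here $L_2,\dots,L_m$ are minor, while $L_1$ and the parent of $L_m$ are major. The traces form a laminar family of non-empty sets of terminals, so **there are fewer than $2t$ chains**.

The next lemma is the usual uncrossing argument, with a record of the choices made and of the edges lost.

**Lemma 3.1** *For every $S\subseteq V$ one can compute a set $S_N$ for each node $N$, local at $N$ and agreeing with $S$ on the bag of $N$, and a non-negative integer vector $g_S$, such that*

$$\chi_S=\sum_N\chi_{S_N}-\sum_{L\in\mathcal L}\chi_L+2g_S \tag{1}$$

*and, for every weighting $w$,*

$$s_w(S)\ \ge\ \sum_N s_w(S_N)-\sum_{L\in\mathcal L}s_w(L)+2\,g_S\cdot w. \tag{2}$$

*Moreover:*

*(a) Which branches lie in $S_N$ depends only on the trace of $S$. If $N$ is minor, exactly one of its two branches does.*

*(b) If $\mathcal L$ is a single chain, there is a side $R\in\{S,V-S\}$ such that $g_S(uv)\ge1$ whenever $u\in L-R$ and $v\in R-L$ for some $L\in\mathcal L$.*

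*Proof:* Start with $X=S$ and process the members, children before parents. A member $L$ is processed in one of two ways:

- *forward:* put $S_L=X\cap L$ and replace $X$ by $X'=X\cup L$;
- *backward:* put $S_L=V-(L-X)$ and replace $X$ by $X'=X-L$.

At the end put $S_V=X$. When a node is reached, $X$ splits none of its children and agrees with $S$ on its bag. Hence each $S_N$ has the required form.

We choose the directions so that $f(X)+f(L)\le f(S_L)+f(X')$. For a major member, go forward if this inequality permits. Otherwise go backward, which (F2) then permits.

For a minor member, repeat the direction used for its child. Going forward, $X$ contains the child, so $X\cap L$ and $X\cup L$ have the traces of $L$ and $X$. Going backward, $X$ avoids the child, so $L-X$ and $X-L$ have those traces. The inequality therefore holds by (F1). All choices depend only on traces, and (a) follows.

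In each step, $\chi_X+\chi_L-\chi_{S_L}-\chi_{X'}$ is twice the incidence vector of a set of edges. Going forward, these are the edges between $L-X$ and $X-L$. Going backward, they are the edges between $L\cap X$ and $V-(L\cup X)$. Let $g_S$ be the sum of these incidence vectors. Adding over all steps gives (1), and subtracting the inequalities for $f$ gives (2).

In a single chain all steps have the same direction. Take $R=S$ if it is forward and $R=V-S$ if it is backward. An edge $uv$ as in (b) is counted when the smallest member containing $u$ is processed. ■

Inequality (2) immediately gives a test for feasibility.

**Corollary 3.2** *If all members of $\mathcal L$ are tight for a weighting $w$, and no local set has negative slack, then $w$ covers $f$.*

We also obtain the familiar spanning property [11] in constructive form.

**Corollary 3.3** *Let $w$ cover $f$. Given a root and a list of tight sets, one can compute a laminar family of tight sets whose cut vectors span those of the list, when all vectors are restricted to the support of $w$.*

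*Proof:* Start with the empty family and apply Lemma 3.1 to each listed set $S$ in turn. By (2), every $S_N$ has slack zero and $g_S$ vanishes on the support. If $f(S_N)=0$, then $\chi_{S_N}$ vanishes there too. Add the other sets $S_N$ to the family, complemented if necessary to avoid the root. They are local at distinct nodes, so the family remains laminar. By (1) it now spans $\chi_S$. ■

## 4 The Threads of an Extreme Point

Let $x$ be an extreme point of $P$ and let $F=\{e:0<x_e<1\}$. By Corollary 3.3, there is a laminar family $\mathcal L$ of tight sets whose cut vectors, restricted to $F$, span $\mathbb R^F$. In particular, each fractional edge crosses a member, so its ends lie in different bags.

For a minor member $N$ with child $L$, put $b_N=\chi_N-\chi_L$. This vector is $+1$ on the edges from the bag of $N$ to $V-N$, is $-1$ on the edges from the bag to $L$, and is zero elsewhere. By (F1), $b_N\cdot x=0$. Hence the bag cannot meet exactly one fractional edge.

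If the bag meets exactly two, we call $N$ a *joint*. The joint is *straight* if the two edges have opposite signs in $b_N$; their values are then equal. Otherwise it is *turning*, and their values sum to 1.

Contract the bags and link the two fractional edges at every joint. This partitions $F$ into *threads*. A thread is *closed* if it is a cycle passing through joints only, and *open* otherwise. All values on a thread lie in $\{p,1-p\}$ for some $p$. A *half-cycle* is a closed thread with $p=1/2$.

**Lemma 4.1** *There are fewer than $6t$ open threads, and fewer than $2t$ closed threads that are not half-cycles.*

*Proof:* The vectors $b_N$, together with one cut vector from each chain, span $\mathbb R^F$. So the span of the $b_N$ has codimension less than $2t$.

Let $n_2$ be the number of joints, and let $n_3$ be the number of minor bags that meet at least three fractional edges. Let $m$ be the number of ends of fractional edges that are not at joints. Then

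$$n_2+\frac m2=|F|<2t+n_2+n_3\le 2t+n_2+\frac m3 .$$

Thus the number $m/2$ of open threads is less than $6t$.

For a closed thread, consider the vector equal to $x_e-\frac12$ on the thread and zero elsewhere. It is orthogonal to every $b_N$, and it is non-zero unless the thread is a half-cycle. These vectors have disjoint supports, so fewer than $2t$ of them are non-zero. ■

Our first saving comes from deleting a whole thread.

**Lemma 4.2** *A thread $Q$ without turning joints is open. If its edges have value $p\le1/2$, then setting $x$ to zero on $Q$ gives an almost feasible vector.*

*Proof:* Associate with each edge the path in the tree between the nodes whose bags contain its ends. At a straight joint, the two paths leave in different directions. Their concatenation along $Q$ therefore never backtracks, so it is a path in the tree. Hence $Q$ is open. Let $u,v\in V$ be its two outer ends.

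Obtain $w$ from $x$ by deleting $Q$ and adding a virtual edge $uv$ of weight $p$. It suffices to show that $w$ covers $f$, and we use Corollary 3.2. A member is crossed by one edge of $Q$ if it separates $u$ from $v$, and by none otherwise. So all members stay tight.

Let $X$ be local at a node $N$. Suppose first that $N$ is not a joint of $Q$. After the branches at $N$ are contracted, either $Q$ and $uv$ all become loops, or exactly one edge of $Q$ survives and is parallel to $uv$. Thus $s_w(X)=s_x(X)\ge0$.

Now let $N$ be a joint of $Q$, with child $L$. We may assume $f(X)>0$. Then $X$ contains exactly one branch, and after complementing we have $L\subseteq X\subseteq N$. Every edge meeting the bag has integral weight in $w$, so $s_w(X)=s_w(X)-s_w(L)$ is an integer. The cut $\delta(X)$ contains $uv$ and at most two edges of $Q$. Hence $s_w(X)\ge s_x(X)-p>-1$, and so $s_w(X)\ge0$. ■

Call $x$ *minimal* if no single coordinate can be decreased without leaving $P$.

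**Lemma 4.3** *If $x$ is minimal, $\mathcal L$ can be computed so that every minor bag is a single vertex.*

*Proof:* Each edge in the support lies in a tight cut, which we find by decreasing its value slightly and separating. Include these cuts in the list given to Corollary 3.3. Then every support edge crosses a member, so none lies inside a bag.

Let $N$ be minor with child $L$, and let $L\subset X\subset N$. No support edge joins $X-L$ to $N-X$. So the cut values of $X$ and $L\cup(N-X)$ have the same sum as those of $L$ and $N$. All four sets have the same trace, and therefore $X$ is tight. Insert such sets until every minor bag is a single vertex. ■

For a minimal extreme point we always use such a family, and we identify each joint with its vertex. Consecutive edges of a thread then share a vertex of $G$, and half-cycles are cycles of $G$. They give our second saving.

**Lemma 4.4** *Let $C$ be a half-cycle of a minimal extreme point $x$. One can find $D\subseteq C$ with $c(D)\ge c(C)/(4t)$ such that setting $x$ to 0 on $D$ and to 1 on $C-D$ gives a point of $P$.*

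*Proof:* For each chain and each of the two cyclic orientations of $C$, collect the edges of $C$ that leave some member of the chain. This gives fewer than $4t$ classes, and they cover $C$. Let $D$ be the most expensive class, and fix its chain and orientation.

Given $S$, apply Lemma 3.1 to this chain alone, and let $R$ be as in (b). Suppose that $i$ edges of $D$ enter $R$, that $j$ edges of $D$ leave $R$, and that $h$ edges of $C-D$ cross $R$. By (2) and (b), $s_x(S)\ge i$. A cycle leaves $R$ as often as it enters, so $j\le i+h$. The new slack of $S$ is therefore at least $i+(h-i-j)/2\ge0$. ■

## 5 Threads with Values Near One Half

Call an edge *medium* if $|x_e-\frac12|<\theta$, and let $M$ be the set of medium edges. A thread containing a medium edge consists entirely of medium edges. This section treats the case in which such threads carry most of the cost.

**Theorem 5.1** *Let $x$ be a minimal extreme point with $c\cdot x=Z>0$. Suppose that all its half-cycles have cost zero and that $\sum_{e\in M}c_ex_e\ge Z/2$. Then an almost feasible $w$ with $\Phi(w)\le(2-4\theta)Z$ can be found in polynomial time.*

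We shall cut the threads into pieces, round some pieces up, and try to perturb the pieces between them. Either many pieces can move, or a rounded piece is trapped between two tight sets with the same trace. The following lemma finds a saving in the second case.

**Lemma 5.2** *Let $z\in P$, and let $S\subset S'$ be tight sets for $z$ with the same trace. Let $Q$ be a path inside $S'-S$ with $z_e\le5/8$ on $Q$. One can find an almost feasible $w$, equal to $z$ off $Q$, such that the edges of $Q$ with $w_e\le3/8$ have total cost at least $c(Q)/2$.*

*Proof:* Every set between $S$ and $S'$ has requirement $f(S)$. So there is a flow of value $f(S)$ from $S$ to $V-S'$ under the capacities $z$. Name the ends of $Q$ as $u$ and $v$ so that the edges carrying non-negative flow in the direction from $u$ to $v$ cost at least $c(Q)/2$.

Subtract $1/4$ from the flow along $Q$ in this direction, and send $1/4$ from $u$ to $v$ over a virtual edge. For $e\in Q$, let $w_e$ be the absolute value of the new flow. It is at most $3/8$ on the edges just named and at most $7/8$ on the others.

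Give the virtual edge weight $1/2$ and apply Corollary 3.2 to the family $\{S,S'\}$. Sets local at $S$ or at $V$ cut neither $Q$ nor $uv$, so their slacks are unchanged. In particular, $S$ and $S'$ stay tight. A set local at $S'$ with positive requirement lies between $S$ and $S'$, up to complementation, and the new flow shows that its slack is non-negative. ■

*Proof of Theorem 5.1:* We change $x$ only on medium edges. Give each medium edge the allowance $2c_e(x_e+\theta)$, which is at least $c_e$. Give every other edge the allowance $2c_ex_e$. No edge will contribute more than its allowance to $\Phi$.

Since $0.9Z\le c(M)\le2.5Z$, the allowances total at most $(2+5\theta)Z$. Put $\beta=Z/(160t)$. Since $\beta/40>9\theta Z$, **it suffices to save $\beta/40$ against the allowances.**

If a medium edge $e$ has $c_e>\beta$, lower its value to $\theta$ and add a virtual edge parallel to it. This saves $2c_ex_e>\beta/40$. So assume that every medium edge costs at most $\beta$.

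*Windows and blocks.* By Lemma 4.1, fewer than $8t$ medium threads are not half-cycles, and their total cost is $c(M)$. Open each closed one at an arbitrary joint. Walk along each of these threads, cutting off a piece as soon as its cost reaches $\beta$. Each piece costs between $\beta$ and $2\beta$, and less than $\beta$ is left over on each thread. The number of pieces is thus at least

$$\frac{0.9Z-8t\beta}{2\beta}=68t .$$

On a thread with $j$ pieces, at least $j/2-1$ of the even-numbered pieces have another piece on both sides. This gives at least $26t$ such pieces in all. Choose exactly $24t$ of them and call them *windows*. Call the pieces adjacent to windows *blocks*. Windows and blocks are paths in $G$. Every vertex of a window is a joint, and both ends of a window lie on blocks.

For each window $W$, choose a vector $a^W$ that is $\pm1$ on $W$ and zero elsewhere, and whose sign changes exactly at the turning joints inside $W$. Then $b_N\cdot a^W=0$ unless $N$ is an end of $W$.

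Let $\eta=1/(480t)$. For real parameters $\epsilon_W$, define

$$\Delta=\sum_W\epsilon_Wa^W,\qquad y=x+\Delta,$$

and obtain $z$ from $y$ by raising all block edges to 1. Let $K$ be the polytope of all $\epsilon\in\mathbb R^{24t}$ such that:

1. $|\epsilon_W|\le\eta$ for every window $W$;
2. for every major node $N$, we have $s_y(N)=0$, and $s_y(X)\ge0$ for every $X$ local at $N$;
3. $z$ covers $f$.

Condition 1 keeps $y$ and $z$ in $[0,1]^E$, with values above $0.4$ on windows. The polytope contains $0$. We can separate over it by (F3), contracting the branches at $N$ to handle condition 2.

*The vector $y$ nearly covers $f$.* We claim that for every $\epsilon\in K$ and every $S$,

$$s_y(S)\ \ge\ 2\,g_S\cdot y-\frac1{10}, \tag{3}$$

where $g_S$ refers to the family $\mathcal L$ of $x$. Apply (2). By condition 2, the terms belonging to major nodes have a non-negative sum. For a minor node $N$, Lemmas 3.1(a) and 4.3 show that $S_N$ is either $N$ or its child, up to complementation. Hence $s_y(S_N)-s_y(N)\ge-|b_N\cdot\Delta|$. Only the $48t$ ends of windows contribute here, and each contributes at most $\eta$. This proves (3).

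*An extreme perturbation.* Compute an extreme point $\epsilon$ of $K$ minimizing $c\cdot\Delta$, so that $c\cdot\Delta\le0$. Compute also $24t$ linearly independent constraints active at $\epsilon$. The constraint of a set $S$ has coefficient vector

$$\gamma(S)=(a^W\cdot\chi_S)_W .$$

A set with zero requirement and zero slack cuts no window, so it does not occur among these constraints.

Apply Corollary 3.3 to $z$ and the chosen constraints of type 3. This gives a laminar family $\mathcal L'$, tight for $z$, whose vectors $\gamma$ span those constraints. For $S\in\mathcal L'$, inequality (3) gives

$$0=s_z(S)\ \ge\ \sum_{\text{block edges }e\in\delta(S)}(1-x_e)+2\,g_S\cdot y-\frac1{10}.$$

It follows that **$S$ cuts no block, and $g_S$ vanishes on all windows.** We distinguish two cases.

*Case 1: there are $S\subset S'$ in $\mathcal L'$ with the same trace such that $S'-S$ contains a vertex of a block $Q$.*

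Neither set cuts $Q$, so all of $Q$ lies in $S'-S$. Lower $z_e$ to $x_e+\frac1{10}\le\frac58$ for each $e\in Q$. Every cut that meets $Q$ still exceeds its $y$-value by at least $\frac1{10}$. By (3), the vector therefore stays in $P$, and $S$ and $S'$ stay tight. Lemma 5.2 now saves at least $\frac14\cdot\frac12c(Q)\ge\beta/8$.

*Case 2: there is no such pair.*

We bound the rank of the chosen constraints of types 2 and 3. Let $S\subset S'$ in $\mathcal L'$ have the same trace. Since $g_S$ and $g_{S'}$ vanish on windows, (1) gives

$$a^W\cdot(\chi_{S'}-\chi_S)=\sum_Na^W\cdot(\chi_{S'_N}-\chi_{S_N}).$$

By Lemma 3.1(a), the sets $S_N$ and $S'_N$ differ only in the vertices of $S'-S$ that lie in the bag of $N$. If none of these vertices lies on $W$, the term for $N$ is zero. Otherwise $N$ is a joint of $W$, and it is not an end of $W$ because the ends lie on blocks. The term is then $\pm a^W\cdot b_N=0$. Hence $\gamma(S)=\gamma(S')$. The constraints of type 3 thus have rank at most the number of chains of $\mathcal L'$, which is less than $2t$.

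Next fix a major node $N$ of $\mathcal L$ and contract its branches. The terminals of the contracted function are the branches and the terminals in the bag; let $t_N$ be their number. By condition 2, $y$ covers this function. By Corollary 3.3, the chosen constraints at $N$ are spanned by a laminar family with at most $2t_N$ traces. No vertex in a major bag lies on a window, so members with equal traces have equal vectors $\gamma$. The rank at $N$ is therefore at most $2t_N$.

Each chain of $\mathcal L$ accounts for two branches at major nodes. So $\sum_Nt_N<4t+t$, and the constraints of type 2 have rank less than $10t$.

At least $12t$ of the chosen constraints are therefore of type 1, which means that at least $12t$ windows have $|\epsilon_W|=\eta$. Take $w=z$. An edge with $\Delta_e<0$ saves at least $2c_e|\Delta_e|$. Since $c\cdot\Delta\le0$, the total saving is at least

$$\sum_ec_e|\Delta_e|\ \ge\ 12t\,\eta\,\beta=\frac{\beta}{40}.\qquad\blacksquare$$

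## 6 Proof of Lemma 2.1

We use Jain's iterated rounding [11] with the fractional tokens of Nagarajan, Ravi and Singh [12]. The additional observation is that the virtual edge consumes only half a token if the laminar family is rooted at one of its ends, while a whole token is spare.

Let $uv$ be the virtual edge. For $H\subseteq E$, let $P_H$ consist of the vectors $z\in[0,1]^{E-H}$ that cover $f$ when combined with weight 1 on $H$ and weight $1/2$ on $uv$. Start with $H=\{e:w_e\ge1/2\}$. Then

$$c(H)+2\min_{z\in P_H}c\cdot z\ \le\ \Phi(w). \tag{4}$$

Compute an optimal extreme point $z$ of $P_H$. If $z=0$, every cut $\delta(S)$ contains at least $f(S)-\frac12$ edges of $H$. Since $f$ is integral, $H$ solves $(IP)$, and we stop. If some $z_e\ge1/2$, add $e$ to $H$, which preserves (4), and repeat. It remains to show that one of these two cases always occurs.

Suppose instead that the support $F$ of $z$ is non-empty and that $z_e<1/2$ throughout. Apply Corollary 3.3 with root $u$, and discard dependent members. We obtain a laminar family $\mathcal L$ of tight sets whose cut vectors, restricted to $F$, form a basis of $\mathbb R^F$. For $L\in\mathcal L$,

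$$z(\delta(L))=f(L)-|H\cap\delta(L)|-\begin{cases}\frac12&\text{if }v\in L,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

Give each edge $e\in F$ one token. For each of its two ends, the edge passes $z_e$ to the smallest member containing that end. It passes the remaining $1-2z_e$ to the smallest member containing both ends. A share stays unused if the member in question does not exist.

For a member $L$, let $d_L=\chi_L-\sum_{L'}\chi_{L'}$, where the sum is over the children of $L$. An edge with coefficient $1$, $-1$ or $-2$ in $d_L$ gives $L$ the amount $z_e$, $1-z_e$ or $1-2z_e$, respectively. An edge with coefficient 0 gives it 0 or 1. By independence, $d_L$ is non-zero on $F$. So $L$ receives a positive amount that is congruent to $d_L\cdot z$ modulo 1.

By (5), this amount is an integer unless $L$ is the smallest member containing $v$, in which case it is a multiple of $1/2$. The members therefore receive at least $|\mathcal L|-\frac12=|F|-\frac12$ in total.

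Now take a maximal member $L$. Every edge of $F\cap\delta(L)$ leaves its share $1-2z_e$ unused. These shares add up to $|F\cap\delta(L)|-2z(\delta(L))$, which is positive, and is an integer by (5). So the members receive at most $|F|-1$, a contradiction. ■

## 7 Overall Performance Guarantee

We first define the two points in step 1 of Figure 1. Let $\bar x$ be an optimal extreme point of the face of $P$ on which all zero-cost edges have value 1. It is an optimal extreme point of $P$.

Consider next the polytope of points of $P$ that agree with $\bar x$ on all edges of positive cost. Let $x$ be an extreme point of this polytope with the least sum of coordinates. Then $x$ is optimal. It is minimal, by optimality on the edges of positive cost and by its choice on the others.

It is also an extreme point of $P$. Suppose that $x$ is the midpoint of $x',x''\in P$. Raising all zero-cost coordinates to 1 expresses $\bar x$ as a midpoint, so $x'$ and $x''$ agree with $\bar x$ on the edges of positive cost. The choice of $x$ then forces $x'=x''$.

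*Proof of Theorem 1.1:* We show that the output is feasible and costs at most $\alpha Z$, by induction on the number of edges of positive cost. If $Z=0$, the zero-cost edges contain the support of $x$ and form a solution.

Suppose that the algorithm buys a set $B$, and that the optimum of the relaxation becomes $Z'$. By induction it suffices to check that

$$0<c(B)\le\alpha(Z-Z').$$

In step 3 this holds because $Z-Z'\ge c_ex_e\ge c_e/\alpha$.

In step 4, Lemma 4.4 gives $Z-Z'\ge c(C)/2>0$. The costs must then have changed, so $c(B)>0$. Moreover,

$$c(B)\le\Bigl(1-\frac1{4t}\Bigr)c(C)\le\alpha\,\frac{c(C)}2 .$$

Suppose now that neither step applies. Every fractional edge of $\bar x$ has positive cost, and hence has value less than $\frac12+\theta$. A thread of $\bar x$ containing an edge of value $p\le\frac12-\theta$ therefore has no turning joint. By Lemmas 4.1 and 4.2, there are fewer than $6t$ such threads.

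If the condition of step 5 holds, one of these threads contributes at least $Z/(12t)$ to $c\cdot\bar x$. Deleting it gives, by Lemma 4.2, an almost feasible $w$ with

$$\Phi(w)\le\Bigl(2-\frac1{6t}\Bigr)Z\le\alpha Z .$$

Otherwise the medium edges contribute at least $Z/2$, and Theorem 5.1 gives an almost feasible $w$ with $\Phi(w)\le(2-4\theta)Z\le\alpha Z$. In both cases Lemma 2.1 completes the induction.

There are at most $|E|$ purchases, and every step takes polynomial time. Finally, $\alpha\le2-3\theta<2-\frac1{40000\,t}$. ■

## 8 Concluding Remarks

We have not tried to optimize the constant in Theorem 1.1, and our argument does not reach $2-2/t$. That value is the exact gap for $t=2$, for $t=3$ by [4], and for $k=1$ by [8]. Whether it is the exact gap in general remains open, already for four terminals.

For uncrossable functions, the bound in [13] is $2-2/\ell$, where $\ell$ is the largest number of disjoint sets with positive requirement. It would be interesting to prove a bound of $2-\Omega(1/\ell)$ for all symmetric integer-valued functions satisfying (F2). Our proof relies on (F1) and does not give this.

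## References

[1] A. Agrawal, P. Klein and R. Ravi, "When trees collide: An approximation algorithm for the generalized Steiner problem on networks", *SIAM J. Comput.* 24, 440–456 (1995).

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade and M. Mahdavi, "Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest", *Proc. 66th IEEE Symp. on Foundations of Computer Science* (2025).

[3] A.E. Feldmann, A. Mukherjee and E.J. van Leeuwen, "The parameterized complexity of the survivable network design problem", *Proc. 5th Symp. on Simplicity in Algorithms* (2022). arXiv:2111.02295.

[4] T. Fukunaga, "Approximating the generalized terminal backup problem via half-integral multiflow relaxation", *SIAM J. Discrete Math.* 30 (2016). arXiv:1409.5561.

[5] H.N. Gabow, M.X. Goemans and D.P. Williamson, "An efficient approximation algorithm for the survivable network design problem", *Math. Programming* 82, 13–40 (1998).

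[6] M.X. Goemans and D.J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property", *Math. Programming* 60, 145–166 (1993).

[7] M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos and D.P. Williamson, "Improved approximation algorithms for network design problems", *Proc. 5th ACM-SIAM Symp. on Discrete Algorithms*, 223–232 (1994).

[8] M.X. Goemans and D.P. Williamson, "A general approximation technique for constrained forest problems", *SIAM J. Comput.* 24, 296–317 (1995).

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[10] F. Hommelsheim and J. Kollenberg, "Breaking the factor-two barrier for bounded-cost weighted two-edge-connected spanning subgraph", arXiv:2612.07810 (2026).

[11] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem", *Combinatorica* 21, 39–60 (2001).

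[12] V. Nagarajan, R. Ravi and M. Singh, "Simpler analysis of LP extreme points for traveling salesman and survivable network design problems", *Oper. Res. Lett.* 38, 156–160 (2010).

[13] D.P. Williamson, M.X. Goemans, M. Mihail and V.V. Vazirani, "A primal-dual approximation algorithm for generalized Steiner network problems", *Proc. 25th ACM Symp. on Theory of Computing*, 708–717 (1993).
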